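# A Short Proof of the MSE Approximations for the Benchmarked EBLUP under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kubokawa (2012) approximated the change in mean squared error (MSE) caused by benchmarking the mean and variance of the empirical best linear unbiased predictor (EBLUP) in the normal linear mixed model. His three approximations concern a variance correction of size $N^{1-r}$, where $N$ is the sample size and $r=0$, $1/2$ or $1$. We derive all three, with the same remainders and two misprints corrected, from one formula valid for $0\le r\le1$. The change in MSE is a quadratic form in two random variables, so it suffices to approximate each once in mean square and integrate by parts. We use the original assumptions in moment form, locally uniformly in the variance parameters, together with boundedness, non-degeneracy and integrability conditions implicit in the original argument. Two examples show that some amendment of the printed assumptions is unavoidable.

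*Key words and phrases:* Benchmarking, constrained Bayes, linear mixed model, mean squared error, second-order approximation, small area estimation, Stein identity.

## 1 Introduction

Model-based predictors of small area means, such as that of Fay and Herriot (1979), need not add up to the direct estimate for the whole region. They also tend to be less dispersed than the means they predict. Louis (1984), Ghosh (1992) and Datta, Ghosh, Steorts and Maples (2011) addressed these defects by constraining the mean and variance of the predictions.

The cost of such constraints in the general normal linear mixed model is the subject of Kubokawa (2012), cited below as [K]. Its main results, Theorems A.1–A.3, approximate the difference between the MSEs of the constrained and the ordinary EBLUP. That paper was later published as Kubokawa (2013); our numbering and corrections refer only to the 2012 version. Steorts and Ghosh (2013) treated a mean constraint in the Fay-Herriot model, with remainder $o(N^{-1})$. Both proofs split the MSE into several expectations and expand them separately. The proof in [K] also argues separately for different sizes of the variance correction, and uses a second-order Stein identity with a condition on the Hessian of the variance estimator.

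Here we approximate the random variables before multiplying them out. The Cauchy-Schwarz inequality then controls all the errors together, and the first-order Stein identity evaluates what remains. This removes the term-by-term expansions, the division into cases, the separate lemma on the cross term ([K, Lemma A.3]), the second-order identity and the Hessian condition.

The approximating variables themselves are known. The linearization of the EBLUP goes back to Kackar and Harville (1984) and Prasad and Rao (1990), and the replacement of the scale factor by a constant is from [K]. We prove the moment bounds for both, and use no lemma of [K].

Section 2 describes the predictor. Section 3 states the approximation under moment versions of the assumptions of [K] and the supplementary conditions listed there. Section 4 checks these conditions in the Fay-Herriot model and shows why the printed assumptions cannot be taken literally. Section 5 contains closing remarks, and the appendix contains the proof.

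## 2 The Benchmarked Predictor

### 2.1 Model and notation

Let
$$
y=\theta+\epsilon,\qquad \theta=X\beta+Zv,
$$
where $X$ is $N\times p$ of rank $p$, and $v\sim\mathcal N_M(0,Q)$ and $\epsilon\sim\mathcal N_N(0,R)$ are independent. The positive definite matrices $Q$ and $R$ depend on a parameter $\psi\in\mathbb R^q$, estimated by $\widehat\psi$. We write $\phi$ for a generic parameter value. A function shown without its argument is evaluated at $\psi$, and the subscripts $(i)$ and $(ij)$ denote partial derivatives in $\phi$. The symbol $\nabla$ denotes the gradient in $y$.

Put $G=ZQZ'$, $\Sigma=G+R$ and $u=y-X\beta\sim\mathcal N_N(0,\Sigma)$, and define
$$
\Gamma=G\Sigma^{-1}=I-R\Sigma^{-1},\qquad H=(X'\Sigma^{-1}X)^{-1}X'\Sigma^{-1},\qquad K=\Gamma+(I-\Gamma)XH.
$$
Since $K(\phi)X=X$, the Bayes predictor and the EBLUP are
$$
\widehat\theta^B=E[\theta\mid y]=X\beta+\Gamma u,\qquad
\widehat\theta^{EB}=K(\widehat\psi)y=X\beta+K(\widehat\psi)u. \tag{2.1}
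$$

### 2.2 Constrained Bayes estimators

Let the loss be $\|\widehat\theta-\theta\|_\Omega^2=(\widehat\theta-\theta)'\Omega(\widehat\theta-\theta)$, with $\Omega$ positive definite. Let $W$ be $N\times L$ of rank $L$, and put $P=\Omega-\Omega W(W'\Omega W)^{-1}W'\Omega$. The constraints are
$$
\text{(C1)}\quad W'\Omega\widehat\theta=t_1(y),\qquad\qquad \text{(C2)}\quad \widehat\theta'P\widehat\theta=t_2(y)\ge0 .
$$
For completeness we derive the solution given in [K, Theorem 2.1], which extends Ghosh (1992) and Datta *et al.* (2011). The projection viewpoint is known; see Bell, Datta and Ghosh (2013) and Steorts (2014).

**Proposition 2.1** *The posterior risk is minimized by*
$$
\alpha\,\Omega^{-1}P\widehat\theta^B+W(W'\Omega W)^{-1}t_1, \tag{2.2}
$$
*where $\alpha=1$ under* (C1) *alone. Under* (C1) *and* (C2), *$\alpha=\{t_2/(\widehat\theta^B)'P\widehat\theta^B\}^{1/2}$, provided the denominator is positive.*

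**Proof.** Up to a constant, the posterior risk is $\|\widehat\theta-\widehat\theta^B\|_\Omega^2$. Split $\widehat\theta$ into its $\Omega$-orthogonal components $W(W'\Omega W)^{-1}W'\Omega\widehat\theta$ and $\Omega^{-1}P\widehat\theta$. Constraint (C1) fixes the first and leaves the second free. Constraint (C2) puts the second on a sphere of radius $t_2^{1/2}$, whose nearest point to $\Omega^{-1}P\widehat\theta^B$ lies on the ray through that vector. ■

### 2.3 The constrained EBLUP

The target is $\mu=c'\theta$, with predictors $\widehat\mu^B=c'\widehat\theta^B$ and $\widehat\mu^{EB}=c'\widehat\theta^{EB}$. Following [K], put $T=(\widehat\theta^{EB})'P\widehat\theta^{EB}$ and take
$$
t_1=W'\Omega\widehat\theta^{EB}+m(y),\qquad t_2=T+h(\widehat\psi)\ge0
$$
for given functions $m$ and $h$. Write
$$
c_w=(W'\Omega W)^{-1}W'c,\qquad w=\Omega Wc_w,\qquad b=P\Omega^{-1}c=c-w,\qquad \zeta=c_w'm(y).
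$$
Using $\widehat\theta^{EB}$ in place of $\widehat\theta^B$ in (2.2) gives
$$
\widehat\mu^{CEB}=\widehat\mu^{EB}+\Delta,\qquad \Delta=(a-1)b'\widehat\theta^{EB}+\zeta,\qquad a=\{1+h(\widehat\psi)/T\}^{1/2}.
$$
If $T=0$, then $b'\widehat\theta^{EB}=0$, and we set $a=1$.

Let $D=\widehat\mu^{EB}-\widehat\mu^B$. Because $\widehat\mu^B-\mu$ is orthogonal to square integrable functions of $y$, the excess MSE is
$$
\mathcal E:=MSE(\widehat\mu^{CEB})-MSE(\widehat\mu^{EB})=E[\Delta(\Delta+2D)], \tag{2.3}
$$
as in [K, (3.4)].

## 3 Approximation of the Excess MSE

### 3.1 Conditions

Let $N\to\infty$ with $p,q,L,\beta,\psi$ and $r\in[0,1]$ fixed. We use $|\cdot|$ for the Euclidean and operator norms. We write $\xi=O_*(\delta_N)$ if $E|\xi|^k=O(\delta_N^k)$ for every $k\ge1$. By the Minkowski and Hölder inequalities, these orders add and multiply in the usual way. Put
$$
s=\Gamma'c,\qquad \tau=E[(\widehat\theta^B)'P\widehat\theta^B]=\beta'X'PX\beta+\operatorname{tr}[PG\Sigma^{-1}G].
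$$

Let $U=\{|\phi-\psi|\le2\varepsilon\}$ be a fixed ball in the parameter space, on which $\Sigma$, $R$ and $h$ are $C^1$ and $s$ is $C^2$. The bounds below on these functions, their derivatives and $\Sigma^{-1}$ are uniform on $U$.

**(B1)** The eigenvalues of $X'\Sigma^{-1}X/N$ and $W'\Omega W/N$ are bounded away from $0$ and $\infty$.

**(B2)** $\Sigma$, $\Sigma^{-1}$, $\Sigma_{(i)}$, $s_{(i)}$ and $s_{(ij)}$ are $O(1)$.

**(B3)** $\widehat\psi-\psi=\widehat\psi^\dagger+O_*(N^{-1})$, where $\widehat\psi^\dagger$ has a square integrable weak gradient and
$$
\widehat\psi^\dagger=O_*(N^{-1/2}),\qquad E[\widehat\psi^\dagger]=O(N^{-1}),\qquad s_{(i)}'\Sigma\nabla\widehat\psi_i^\dagger=O_*(N^{-1}).
$$

**(B4)** $E[\zeta^2]=O(N^{-1})$ and $h=O(N^{1-r})$.

**(B5)** The following supplementary conditions hold.

- (i) $c$, $X'c$, $W'c$, $X's$ and $X's_{(i)}$ are $O(1)$.
- (ii) $\Omega$ and $R_{(i)}$ are $O(1)$, and $h_{(i)}=O(N^{1-r})$.
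- (iii) $\tau/N$ and $\{\tau+h(\psi)\}/N$ are bounded below by a positive constant.
- (iv) $\widehat\theta^{EB}$, $h(\widehat\psi)$ and $\Omega^{-1}$ are $O_*(N^\kappa)$ for some $\kappa$.

Conditions (B1)–(B4) are the parts we need of (A1), (A2), (A4) and (A5) in [K], with moments in place of orders in probability. In particular, $E|m(y)|^2=O(N)$ implies the bound on $\zeta$, since $c_w=O(N^{-1})$. We need neither the invariance condition (A3) nor the Hessian condition (A4)(iii).

Condition (B5) is not listed in [K]. It supplies bounds on which the argument there relies. Part (i) says that $\mu$ is a local quantity, and underlies the assertions that $D$ and $\zeta$ are $O_p(N^{-1/2})$. Parts (ii) and (iii) underlie the expansions of $T$, $h(\widehat\psi)$ and $a$ in [K, Lemma A.2]. Part (iv) allows rare events to be neglected in expectations.

### 3.2 A single approximation and its three cases

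Define
$$
A=\{1+h(\psi)/\tau\}^{1/2},\qquad \ell=H'X'(c-s),\qquad B=E[(b'\widehat\theta^B)^2]=(b'X\beta)^2+b'G\Sigma^{-1}Gb .
$$
The approximations to $\Delta$ and $D$ are
$$
\Delta_0=(A-1)b'\widehat\theta^B+\zeta,\qquad D_0=\Big(\ell+\sum_{i=1}^q\widehat\psi_i^\dagger s_{(i)}\Big)'u .
$$

**Theorem 3.1** *Assume* (B1)–(B5), *with $0\le r\le1$, and put $\rho_N=N^{-1/2-2r}+N^{-3/2}$. Then $A-1=O(N^{-r})$, $B=O(1)$, $D_0=O_*(N^{-1/2})$ and*
$$
\mathcal E=E[\Delta_0(\Delta_0+2D_0)]+O(\rho_N). \tag{3.1}
$$
*If $\zeta$ has a square integrable weak gradient, then*
$$
\mathcal E=(A-1)^2B+2(A-1)J_1+E[\zeta^2]+2J_2+O(\rho_N), \tag{3.2}
$$
*where*
$$
\begin{aligned}
J_1&=b'X\beta\,E[\zeta]+b'G\,E[\nabla\zeta]+\ell'Gb=O(N^{-1/2}),\\
J_2&=\ell'\Sigma\,E[\nabla\zeta]+\sum_{i=1}^qE[\widehat\psi_i^\dagger s_{(i)}'\Sigma\nabla\zeta].
\end{aligned}
$$

The three theorems of [K] can be read off as follows. The last two involve $\nabla\zeta$, and so use the differentiability assumption.

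**[Scenario 1] $r=0$.** In (3.1), both $\zeta$ and $D_0$ have $L^2$ norm $O(N^{-1/2})$. Hence
$$
\mathcal E=(A-1)^2B+O(N^{-1/2}),
$$
which is [K, Theorem A.1].

**[Scenario 2] $r=1/2$.** Here $A-1=\frac12(A^2-1)+O(N^{-1})$, so (3.2) becomes
$$
\mathcal E=\tfrac14(A^2-1)^2B+(A^2-1)J_1+E[\zeta^2]+2J_2+O(N^{-3/2}).
$$
This is the expression $\overline I_2+2\overline I_3+O(N^{-3/2})$ of [K, Theorem A.2], in which $\overline I_3=\frac12(A^2-1)\ell'Gb+J_2$.

**[Scenario 3] $r=1$.** The first two terms of (3.2) are absorbed by the remainder, leaving
$$
\mathcal E=E[\zeta^2]+2J_2+O(N^{-3/2}).
$$
This is [K, Theorem A.3], where $J_2$ is called $\overline I_{32}$.

These identifications correct two misprints. The denominator in [K, (3.6)] is meant to be $\tau$, but its trace lacks a final factor $Q$. The last sums in [K, (3.12) and (3.17)] lack the factor $\Sigma$ produced by the Stein identity.

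**Example 3.1 (benchmarking to the direct estimate)** Assume (B1)–(B3) and (B5), and take $h=0$, $r=1$ and $t_1=W'\Omega y$. Then $\zeta=w'\{I-K(\widehat\psi)\}u$. Put $\Pi=\Sigma^{-1}(I-XH)$, so that $I-K=R\Pi$. Lemma A.1 of the appendix, with $f(\phi)=\{K-K(\phi)\}'w$, and (B5)(iv) give
$$
\zeta=w'R\Pi u+O_*(N^{-1}).
$$
Since $w=O(N^{-1/2})$, condition (B4) holds, and replacing $\zeta$ by $w'R\Pi u$ changes (3.1) by $O(N^{-3/2})$. After this replacement $J_2=O(N^{-3/2})$, because $X'\Pi=0$ and $E[\widehat\psi^\dagger]=O(N^{-1})$. As $\Pi\Sigma\Pi=\Pi$, we obtain
$$
\mathcal E=w'R\Pi Rw+O(N^{-3/2}).
$$
In the Fay-Herriot model the leading term is $g_4$ of Steorts and Ghosh (2013). The formula corrects [K, Proposition A.1], whose derivation drops the contribution of $\widehat\beta-\beta$ to $\zeta$, although this can be of order $N^{-1/2}$. ■

## 4 The Conditions in the Fay-Herriot Model

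### 4.1 Verification

Take $Z=I$, $Q=\psi I$ with $\psi>0$, and $R=\operatorname{diag}(d_1,\dots,d_N)$ with the $d_j$ bounded away from $0$ and $\infty$. Let $X$ have bounded entries, and let the eigenvalues of $X'X/N$ be bounded away from $0$. As in [K, Section 4], let $W=\mathbf 1=(1,\dots,1)'$ and $\Omega=R^{-1}$, let $c$ be a coordinate vector, and consider the variance constraint
$$
m=0,\qquad h(\phi)=N^{-r}\operatorname{tr}[P\,\phi R(\phi I+R)^{-1}].
$$
The truncated Prasad-Rao estimator is $\widehat\psi=\max(\widetilde\psi,N^{-1/2})$, where
$$
\widetilde\psi=\frac{y'E_0y-\operatorname{tr}[RE_0]}{N-p},\qquad E_0=I-X(X'X)^{-1}X'.
$$

The variable $\widehat\psi^\dagger=\widetilde\psi-\psi$ is a centred quadratic form of order $O_*(N^{-1/2})$, with gradient $2E_0u/(N-p)$. Truncation occurs with probability $O(N^{-k})$ for every $k$. This gives (B3).

Conditions (B1), (B2), (B4) and (B5)(i)–(ii) are immediate, since $\Sigma$ is diagonal and $s$ is a multiple of $c$. Part (iii) holds because $h\ge0$ and $\tau\ge\psi^2\operatorname{tr}[P\Sigma^{-1}]$, which is of exact order $N$. Part (iv) holds because $K(\phi)$ and $h(\phi)/N$ are bounded over all $\phi\ge0$.

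### 4.2 Why the printed assumptions must be amended

In the same model, take $R=\Omega=I$, $X=W=\mathbf 1$ and $h=0$. Then [K, Theorem A.1] asserts that $\mathcal E=O(N^{-1/2})$. Both of the following choices satisfy (A1)–(A5) of [K] as printed.

1. Let $c=(1,0,\dots,0)'$ and $m(y)=1/y_1$. Then $m=O_p(1)$, but $\mathcal E=\infty$. Orders in probability are therefore insufficient.
2. Let $c=N^{-1/2}\mathbf 1$ and $m=N^{1/2}$. Then $\Delta=1$ and $D=c'u/(1+\psi)$, so $\mathcal E=1$. Thus a restriction such as (B5)(i) is needed even when all moments exist.

## 5 Concluding Remarks

Under (B1)–(B5), the three approximations of [K] come from one substitution in the exact formula (2.3). The same substitution covers intermediate values of $r$. In particular, (3.1) gives $\mathcal E=O(N^{-2r}+N^{-1})$, so the constrained and ordinary EBLUP have the same first-order MSE for every $r>0$; this was stated in [K] for $r\ge1/2$. We do not claim that every part of (B5) is necessary. The bootstrap estimation of the MSE in [K, Theorems A.4 and A.5] is a separate question and is not treated here.

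## A Appendix

### A.1 Preliminary bounds and lemmas

Conditions (B1)–(B5) are in force throughout, and $C$ denotes a constant independent of $N$. We quote two standard facts.

*Stein's identity* (Stein, 1981). If $g$ is weakly differentiable and $E|\nabla g(y)|<\infty$, then $E[u\,g(y)]=\Sigma E[\nabla g(y)]$.

*Morrey's inequality* (Evans, 2010, Section 5.6.2). If $k>q$ and $F$ is $C^1$ on $\{z\in\mathbb R^q:|z|\le2|x|\}$, with gradient $\partial F$, then
$$
|F(x)-F(0)|\le C_{k,q}\,|x|^{1-q/k}\Big(\int_{|z|\le2|x|}|\partial F(z)|^k\,dz\Big)^{1/k}.
$$

By (B1) and (B2), $X=O(N^{1/2})$ and $H=O(N^{-1/2})$. Since $H_{(i)}=-H\Sigma_{(i)}\Sigma^{-1}(I-XH)$, the product rule and (B5) give, uniformly on $U$,
$$
\Gamma,\ K_{(i)}=O(1),\qquad \ell,\ \ell_{(i)}=O(N^{-1/2}). \tag{A.1}
$$
Also $|w|^2\le|\Omega|\,c'W(W'\Omega W)^{-1}W'c$, $\ b'\widehat\theta^B=(c-w)'(X\beta+\Gamma u)$ and $|A-1|\le|h|/\tau$. Hence
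$$
w=O(N^{-1/2}),\qquad b'\widehat\theta^B=O_*(1),\qquad A-1=O(N^{-r}),\qquad D_0=O_*(N^{-1/2}). \tag{A.2}
$$

The first lemma serves only to bound a Taylor remainder in moments rather than in probability. Its proof is the usual Sobolev argument for the supremum of a random field.

**Lemma A.1** *Let $f:U\to\mathbb R^N$ be non-random and $C^1$, with $f(\psi)=0$ and $|f_{(i)}(\phi)|\le C(N^{-1/2}+|\phi-\psi|)$. Then*
$$
f(\widehat\psi)'u\;1\{|\widehat\psi-\psi|\le\varepsilon\}=O_*(N^{-1}).
$$

**Proof.** Put $F(x)=Nf(\psi+N^{-1/2}x)'u$ and $\widehat x=N^{1/2}(\widehat\psi-\psi)=O_*(1)$. Each partial derivative of $F$ at $x$ is centred normal, with standard deviation at most $C(1+|x|)$. So for any $k>q$ the variable
$$
\Xi=\int_{|x|\le2\varepsilon\sqrt N}|\partial F(x)|^k(1+|x|)^{-k-q-1}\,dx
$$
has bounded expectation. On the stated event, Morrey's inequality gives $|F(\widehat x)|\le C(1+|\widehat x|)^3\,\Xi^{1/k}$. The right side has a bounded moment of order $k/2$, and $k$ is arbitrarily large. ■

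**Lemma A.2** *We have $D-D_0=O_*(N^{-1})$ and $\Delta-\Delta_0=O_*(N^{-1/2-r})$.*

**Proof.** We first dispose of rare events, as in Prasad and Rao (1990) and Das, Jiang and Rao (2004). The Cauchy-Schwarz inequality gives $(b'\widehat\theta^{EB})^2\le(c'\Omega^{-1}c)T$, and $(a-1)^2T\le|h(\widehat\psi)|$. By (B5)(iv), both differences in the lemma are therefore $O_*$ of some power of $N$. Hence we may discard any event whose probability is $O(N^{-k})$ for every $k$. By Markov's inequality, $\{|\widehat\psi-\psi|>\varepsilon\}$ is such an event. The orders below are understood on the retained event.

Put $e=\widehat\theta^{EB}-\widehat\theta^B$. Since $K'c=s+\ell$, (2.1) gives $D=c'e=\{s(\widehat\psi)-s+\ell(\widehat\psi)\}'u$. Thus
$$
D-D_0=f(\widehat\psi)'u+\sum_i(\widehat\psi_i-\psi_i-\widehat\psi_i^\dagger)\,s_{(i)}'u,
$$
where
$$
f(\phi)=s(\phi)-s-\sum_i(\phi_i-\psi_i)s_{(i)}+\ell(\phi)-\ell .
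$$
By (B2) and (A.1), Lemma A.1 applies to $f$. The remaining sum is $O_*(N^{-1})$ by (B3). This proves the first assertion.

For the second, note that $u=O_*(N^{1/2})$, while the $p$-dimensional normal vector $Hu$ is $O_*(N^{-1/2})$. Hence, by (A.1), (A.2) and the first assertion,
$$
e=\{K(\widehat\psi)-K\}u+(I-\Gamma)XHu=O_*(1),\qquad b'e=D-w'e=O_*(N^{-1/2}). \tag{A.3}
$$

The variable $(\widehat\theta^B)'P\widehat\theta^B-\tau$ is the sum of a centred normal variable of variance $O(N)$ and a form $\sum_{j=1}^N\lambda_j(z_j^2-1)$, with bounded $\lambda_j$ and independent standard normal $z_j$. It is therefore $O_*(N^{1/2})$. Since $\widehat\theta^B=O_*(N^{1/2})$,
$$
T-\tau=\{(\widehat\theta^B)'P\widehat\theta^B-\tau\}+e'P(2\widehat\theta^B+e)=O_*(N^{1/2}).
$$
By (B5)(iii), we may now also discard $\{T<\tau/2\}$. The same condition and $\tau=O(N)$ keep $A$ away from zero. Using $h(\widehat\psi)-h=O_*(N^{1/2-r})$, we get
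$$
|a-A|\le\frac{|a^2-A^2|}{A}=\frac1A\left|\frac{h(\widehat\psi)-h}{T}-\frac{h\,(T-\tau)}{T\tau}\right|=O_*(N^{-1/2-r}).
$$
Together with (A.2) and (A.3), this yields
$$
\Delta-\Delta_0=(a-A)(b'\widehat\theta^B+b'e)+(A-1)b'e=O_*(N^{-1/2-r}). \qquad ■
$$

### A.2 Proof of Theorem 3.1

The orders of $A-1$, $B$ and $D_0$ follow from (A.2). Put $\eta=N^{-r}+N^{-1/2}$, so that
$$
N^{-1}\eta\le N^{-1/2}\eta^2\le2\rho_N .
$$
In $L^2$, the variables $\Delta_0$ and $D_0$ are $O(\eta)$. By Lemma A.2, the errors $\Delta-\Delta_0$ and $D-D_0$ are $O(N^{-1/2}\eta)$. Hence (2.3) and the Cauchy-Schwarz inequality give
$$
\mathcal E-E[\Delta_0(\Delta_0+2D_0)]
=E[(\Delta-\Delta_0)(\Delta+\Delta_0+2D)]+2E[\Delta_0(D-D_0)]=O(N^{-1/2}\eta^2).
$$
This is (3.1).

Now let $\zeta$ have a square integrable weak gradient. Stein's identity gives
$$
E[\zeta\,b'\widehat\theta^B]=b'X\beta\,E[\zeta]+b'G\,E[\nabla\zeta]=J_1-\ell'Gb .
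$$
By (B4), (A.1) and (A.2), this shows that $J_1=O(N^{-1/2})$. It also gives
$$
E[\Delta_0^2]=(A-1)^2B+2(A-1)(J_1-\ell'Gb)+E[\zeta^2]. \tag{A.4}
$$

Apply the same identity to $\Delta_0$ and $\widehat\psi_i^\dagger\Delta_0$, whose gradients are integrable. Since $\Sigma\nabla\Delta_0=(A-1)Gb+\Sigma\nabla\zeta$,
$$
E[D_0\Delta_0]=(A-1)\ell'Gb+J_2+\sum_i\Big\{(A-1)E[\widehat\psi_i^\dagger]\,s_{(i)}'Gb+E\big[\Delta_0\,s_{(i)}'\Sigma\nabla\widehat\psi_i^\dagger\big]\Big\}. \tag{A.5}
$$
By (B3), the sum is $O(N^{-1}\eta)=O(\rho_N)$. Substituting (A.4) and (A.5) into (3.1) proves (3.2). ■
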